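# Guided Frequent Directions: Matching the SVD in One Pass Without Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand et al. (ICLR'25) showed that predictions of the top singular vectors bring the Frequent Directions sketch closer to the offline SVD. We ask how close one pass can get, and what has to be predicted. It turns out to be enough to give each row a short fingerprint that roughly preserves inner products, and a random projection supplies one. Our algorithm keeps $m$ rows of dimension $d$. For every $k\le m$ it returns $k$ rows whose residual has the same leading $m-k+1$ eigenvalues as that of the rank-$k$ SVD, up to errors controlled entirely in fingerprint space.

We derive three results for streams in arbitrary order, none of which needs an oracle. First, on every power-law spectrum, $(m+1)d+o(md)$ words give $1+o(1)$ times the spectral error of the rank-$m$ SVD, provided $m\le d/\mathrm{polylog}(nd)$. Second, on all matrices, the rank-$m$ spectral guarantee for which Frequent Directions uses $O(rd)$ words needs only $O(md+r^2)$ words, and $\Omega(md+r^2)$ bits are necessary. Third, for fixed $p>2$ and large $d$, a $(1+\varepsilon)$-optimal rank-$k$ approximation in Schatten-$p$ norm takes $O(kd/\varepsilon)$ words, again with a matching lower bound in bits.

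## 1 Introduction

Learning-augmented streaming algorithms use a predictor to decide what to keep in a small memory. Hsu et al. (2019) introduced this approach for frequency estimation. Aamand et al. (2025) carried it over to matrix streaming, where the rows of $A\in\mathbb R^{n\times d}$ arrive one at a time and we want a matrix $B$ with few rows such that $B^TB\approx A^TA$. On Zipfian spectra, they prove that a perfect oracle for the top singular vectors improves the Frequent Directions (FD) algorithm (Liberty, 2013; Ghashami et al., 2016). Their experiments measure progress toward the truncated SVD, which serves as an offline benchmark.

This paper asks whether a streaming algorithm can reach that benchmark, with the accuracy of the rank-$m$ SVD and the memory of its output. FD and linear sketches approach the SVD by *oversampling*: they store many more than $m$ vectors and truncate at the end. In Frobenius norm this is unavoidable (Woodruff, 2014). The difficulty is that a discarded direction cannot be recovered, although later rows may make it the most important one.

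We show that in spectral norm the oversampling can be moved out of $\mathbb R^d$. Suppose that we hold $m$ rows and one more arrives. There is always a combination of these $m+1$ rows that can be discarded without raising the total error above that of the current rank-$m$ SVD. Which combination to discard depends only on inner products between rows. It can therefore be computed from low-dimensional *fingerprints* of the rows, which may be learned or random.

| Algorithm | Words | $\alpha=1$ | $0<\alpha<1$ | Predictions? |
|---|---|---|---|---|
| Truncated SVD | $O(d^2)$ | $1$ | $1$ | No |
| FD | $O(md)$ | $O(\ln\frac dm)$ | $O((d/m)^{1-\alpha})$ | No |
| Learned FD | $O(md)$ | $1$ | $1$ | Exact top $m$ vectors |
| Corollary 3.5 | $(m+1)d+o(md)$ | $1+o(1)$ | $1+o(1)$ | No |

*Table 1: Upper bounds on $\Vert A^TA-B^TB\Vert/\sigma_{m+1}^2$ when $\sigma_i^2\propto i^{-\alpha}$.*

**Our Contributions**

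- We give a deterministic streaming form of the Eckart–Young–Mirsky theorem (Theorem 3.2). It bounds each eigenvalue of the residual, for all target ranks at once, and degrades smoothly with the quality of the fingerprints.
- Random fingerprints remove the need for predictions (Theorem 3.4). The accuracy parameters then affect only an additive term in the space. On power laws that term is negligible. See Table 1.
- We obtain the optimal leading term, up to the word size, for one-pass low-rank approximation in every fixed Schatten-$p$ norm with $p>2$ (Corollary 3.6).
- We prove lower bounds against all randomized one-pass algorithms (Theorems 4.1 and 4.2). See Table 2.

| Guarantee | Previous (words) | This paper (words) | Lower bound (bits) |
|---|---|---|---|
| Rank $m$, error $(1+\varepsilon)\sigma_{m+1}^2+\frac\varepsilon mT_m$ | $O(md/\varepsilon)$, by FD | $(m+1)d+O(m^2/\varepsilon^3)$ | $\Omega(md)$ |
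| Rank $m$, error $\frac54\sigma_{m+1}^2+\frac1{4r}T_m$ | $O(rd)$, by FD | $(m+1)d+O(r^2)$ | $\Omega(md+r^2)$ |
| Rank $k$, Schatten-$p$ ratio $1+\varepsilon$ | $\tilde O(d^{2-2/p})\,\mathrm{poly}(k/\varepsilon)$ | $O(kd/\varepsilon)+o(d)$ | $\Omega(kd/\varepsilon)$ |

*Table 2: One-pass space for arbitrary matrices. Here $T_m=\sum_{i>m}\sigma_i^2$ and $m\le r\le d$. In the last row, $p>2$, $k$ and $\varepsilon$ are fixed and $n\le\mathrm{poly}(d)$. The previous bound in that row is due to Li and Woodruff (2020), as recorded by Bakshi et al. (2022) for square matrices, and also allows turnstile updates.*

**Related Work**

The closest algorithmic precedent is the Schur method of van der Veen (1996). For a prescribed tolerance $\gamma$, it updates an indefinite factorization of $\gamma I-A^TA$ in $\Theta(d^2)$ memory and obtains approximations of minimal rank. Sou and Rantzer (2012) study rank-constrained spectral approximation within prescribed subspaces. Lemma 3.1(i) is an inertia argument in this tradition. We add a changing threshold, control of the whole residual spectrum, and the separation of the stored rows from the data used to choose them.

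That separation has an analogue in frequency estimation. Bhattacharyya et al. (2016) run Misra-Gries on hashed items and store full identities only for the top few. Our algorithm also has the shape of the incremental SVD (see Baker et al., 2012), with a different rule for discarding. Linear sketches (Tropp et al., 2019) handle more general updates but oversample. For the Frobenius norm, Boutsidis et al. (2016) reach $O(kd)+\mathrm{poly}(k/\varepsilon)$ words with two passes.

Price and Xun (2024) and Kacham and Woodruff (2024) find the top eigenvector in near-linear space when the ratio of the top two eigenvalues is polylogarithmic. Buzaglo et al. (2026) prove regret bounds for online PCA with linear memory. Our auxiliary Lemma 3.3 borrows Price and Xun's idea of watching a random vector grow, together with the sketch switching of Ben-Eliezer et al. (2020). Our hard instances adapt those of Price and Xun (2024) and Woodruff (2014).

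**Organization**

Section 2 defines the model, fingerprints and trackers. Section 3 presents the algorithm and its guarantees, and Section 4 the lower bounds. Complete proofs are in Appendices A–D.

## 2 Preliminaries

**Matrix Streaming.** The rows $a_1,\dots,a_n\in\mathbb R^d$ of $A$ arrive in an arbitrary order, fixed before the algorithm draws its randomness. We assume that $n$ is known up to a polynomial factor and that $m<\min(n,d)$. As is customary for FD, a word holds one number and arithmetic is exact, including eigendecomposition and root finding. We do not analyze rounding errors.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $[A]_r$ be its best rank-$r$ approximation. Put $T_r=\|A-[A]_r\|_F^2$. We write $\lambda_i(\cdot)$ for the $i$th largest eigenvalue, taken to be zero when $i$ exceeds the dimension. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_{S_p}$ is the $\ell_p$ norm of the singular values.

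**Estimation Error.** A sketch $B_k$ with $k$ rows has *residual* $R_k=A^TA-B_k^TB_k$. By Weyl's inequality,
$$\lambda_i(R_k)\ge\sigma_{k+i}^2\qquad(1\le i\le d-k), \tag{1}$$
and the truncated SVD attains equality. Our sketches always satisfy $0\preceq R_k\preceq A^TA$. Like FD, they never overestimate the frequency $\|Av\|^2$ of a direction $v$.

**Fingerprints.** Each row $a_t$ comes with a vector $x_t\in\mathbb R^D$. These vectors form a matrix $X\in\mathbb R^{n\times D}$. For $\kappa\ge1$ and $\eta\ge0$, we call $X$ *$(\kappa,\eta)$-accurate* if
$$AA^T\preceq\kappa XX^T+\eta I\quad\text{and}\quad XX^T\preceq\kappa AA^T+\eta I .$$
Fingerprints could come from a learned encoder. A predicted subspace with orthonormal basis $H$, as in Aamand et al. (2025), gives $X=AH$, which is $(1,\|A(I-HH^T)\|^2)$-accurate. They can also be generated at random.

**Lemma 2.1.** *Let $r\ge1$ and $\varepsilon\in(0,1/2)$. There is a random $\Pi\in\{\pm D^{-1/2}\}^{d\times D}$ with $D=O(r/\varepsilon^2)$, described by $O(r)$ words, such that $A\Pi$ is $(1+\varepsilon,\varepsilon T_r/r)$-accurate with probability at least $0.99$. Its entries are uniform and pairwise independent.*

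Appendix A derives this from a theorem of Cohen et al. (2016).

**Trackers and Frequent Directions.** A *tracker* for the stream $x_1,\dots,x_n$ maintains, in factored form, matrices with
$$C_0=0,\qquad 0\preceq C_t\preceq C_{t-1}+x_tx_t^T. \tag{2}$$
Its *error* is $\Delta=\|X^TX-C_n\|$. Storing the covariance exactly gives a tracker with $\Delta=0$. FD only appends rows and shrinks singular values, so it is a tracker too.

**Proposition 2.2** (Ghashami et al., 2016). *For $\ell>r$, FD uses $O(\ell D)$ words and has error at most $\|X-[X]_r\|_F^2/(\ell-r)$.*

## 3 Guided Frequent Directions

The algorithm stores a sketch $B$ of the rows and a sketch $Y$ of their fingerprints, and applies the same row operations to both. A tracker runs on the fingerprints. Thus $C_t-Y^TY$ estimates, in fingerprint space, everything that has been discarded. The following lemma says what may be discarded next.

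**Lemma 3.1** (Exchange). *Let $C\succeq0$, $Y\in\mathbb R^{s\times D}$ and $\gamma\ge0$ satisfy $C-Y^TY\preceq\gamma I$.*

*(i) If $\lambda_s(C)\le\gamma$, there is a unit vector $y\in\mathbb R^s$ with $C-Y^T(I-yy^T)Y\preceq\gamma I$.*

*(ii) For every $k\le s$ there is $E\in\mathbb R^{k\times s}$ with orthonormal rows such that, for all $i$,*
$$\lambda_i(C-Y^TE^TEY)\le\max\{\lambda_{k+i}(C),\gamma\}.$$

Both $y$ and $E$ can be found by eigendecompositions (Appendix B).

> **Algorithm 1: Guided Frequent Directions**
>
> **Initialization.** Start a tracker. Let $B$ and $Y$ be empty, and let $\gamma=0$.
>
> **Update**$(a_t,x_t)$
> 1. Pass $x_t$ to the tracker and set $\gamma\leftarrow\max\{\gamma,\lambda_{m+1}(C_t)\}$.
> 2. Append $a_t^T$ to $B$ and $x_t^T$ to $Y$.
> 3. If $B$ has $m+1$ rows, find $y$ from Lemma 3.1(i) for $(C_t,Y,\gamma)$. Multiply both $B$ and $Y$ on the left by an orthogonal matrix with last row $y^T$, and delete their last rows.
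>
> **Return**$(k)$. Find $E$ from Lemma 3.1(ii) for $(C_n,Y,\gamma)$ and output $B_k=EB$.

### 3.1 Theoretical Analysis

**Theorem 3.2** (Error of Guided Frequent Directions). *Algorithm 1 uses $(m+1)d+O(mD+s_{\rm tr})$ words, where $s_{\rm tr}$ is the space of the tracker. It always ensures $0\preceq R_k\preceq A^TA$. If the fingerprints are $(\kappa,\eta)$-accurate and the tracker has error $\Delta$, then for all $k\le m$ and $i\ge1$,*
$$\lambda_i(R_k)\le\kappa^2\,\sigma^2_{\min\{k+i,\,m+1\}}+\kappa\Delta+(\kappa+1)\eta .$$

With exact fingerprints and an exact tracker, (1) becomes an equality for all $i\le m-k+1$.

*Proof Sketch.* Lemma 3.1(i) maintains $C_t-Y^TY\preceq\gamma I$, and $\gamma$ never exceeds $\lambda_{m+1}(X^TX)$. Lemma 3.1(ii) then bounds the residual spectrum of the fingerprints. The residuals of the rows and of the fingerprints have the spectra of $AA^T$ and $XX^T$ compressed to the same subspace of $\mathbb R^n$. Accuracy holds on every subspace, so it does not matter that this one was chosen adaptively. $\square$

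FD is a good enough tracker when $T_r$ is small. For slowly decaying spectra we need a tracker whose error does not involve a sum over the tail.

**Lemma 3.3** (Spectral Tracker). *For every $q\ge1$ there is a randomized tracker that uses $O(qD\log^6(nD))$ words and, with probability at least $0.99$, has error $O(\log^2(nD))\,\lambda_{q+1}(X^TX)$.*

Run on the rows themselves, this tracker would lose logarithmic factors in both space and error. Run on fingerprints, it confines those losses to additive terms.

**Theorem 3.4** (Error Without Predictions). *Let $r\ge q\ge m$ and $\varepsilon\in(0,1/2)$. With random fingerprints, Algorithm 1 ensures with probability at least $0.9$ that*
$$\lambda_i(R_k)\le(1+\varepsilon)\,\sigma^2_{\min\{k+i,\,m+1\}}+\zeta\qquad\text{for all }k\le m,\ i\ge1, \tag{3}$$
*with either of the following trade-offs.*

*(a) The space is $(m+1)d+O(r^2/\varepsilon^3)$ words, and $\zeta=\varepsilon T_r/r$.*

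*(b) The space is $(m+1)d+O(qr\varepsilon^{-2}\log^6(nd))$ words, and $\zeta=O(\log^2(nd))\,(\sigma_{q+1}^2+T_r/r)$.*

**Corollary 3.5** (Power Laws). *Let $\sigma_i^2\propto i^{-\alpha}$ for $i\in[d]$, with $\alpha>0$ fixed. There is a constant $c(\alpha)$ such that the following holds as $d\to\infty$ with $m\le d/\log^{c(\alpha)}(nd)$. One pass and $(m+1)d+o(md)$ words give, with probability at least $0.9$,*
$$\lambda_i(R_k)=(1+o(1))\,\sigma_{k+i}^2\qquad\text{for all }k\le m,\ i\le m-k+1 .$$
*In particular, $\|A^TA-B_m^TB_m\|=(1+o(1))\sigma_{m+1}^2$. For $\alpha=1$ it suffices that $m=o(d)$.*

Inequality (3) also controls every unitarily invariant norm. Use it for $i\le m$, and use $\lambda_i(R_k)\le\sigma_i^2$ for $i>m$. Up to $\varepsilon$ and $\zeta$, the values $\sqrt{\lambda_i(R_k)}$ are then bounded term by term by
$$\sigma_{k+1},\dots,\sigma_m,\ \underbrace{\sigma_{m+1},\dots,\sigma_{m+1}}_{k},\ \sigma_{m+1},\sigma_{m+2},\dots \tag{4}$$
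This is the optimal list with $k$ extra copies of $\sigma_{m+1}$.

**Corollary 3.6** (Schatten Norms). *Let $p\ge2$, $\varepsilon\in(0,1/2)$ and $m=k+\lfloor k/(p\varepsilon)\rfloor$. For every $A$, one pass and*
$$(m+1)d+m^{1+2/p}\,d^{1-2/p}\,(\log(nd)/\varepsilon)^{O(p)}$$
*words give, with probability at least $0.9$, a rank-$k$ orthogonal projection $P$ with*
$$\|A(I-P)\|_{S_p}\le(1+3\varepsilon)\|A-[A]_k\|_{S_p}.$$

**Comparison with Previous Work.** FD is known to be space-optimal in two senses, and our results contradict neither. The covariance lower bound of Ghashami et al. (2016) has no $\sigma_{m+1}^2$ term in the error, so the output itself must be large. The bound of Woodruff (2014) concerns the Frobenius norm, which charges for the $k$ extra entries in (4). The spectral norm does not charge for them.

Aamand et al. (2025) measure the weighted error $\mathcal Err=\sum_i\sigma_i^2\,v_i^TR_mv_i/\|A\|_F^2$, where the $v_i$ are the right singular vectors of $A$. For $\alpha=1$, Corollary 3.5 gives $v_i^TR_mv_i\le\min\{\sigma_i^2,(1+o(1))\sigma_{m+1}^2\}$, and therefore
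$$\mathcal Err=O\!\left(\frac{\ln(2m)}{(\ln d)^2}\cdot\frac{\|A\|_F^2}{m}\right).$$
This removes the factor $\ln(d/m)$ from the bound for FD. In this metric our sketch's bound is still a factor $O(\ln(2m))$ above the bound with a perfect oracle.

**Robustness to Prediction Errors.** An oracle for $m_L$ directions can be added without risk. Keep a buffer of $m_L$ further rows. When a row arrives, some unit combination of the $m_L+1$ rows is orthogonal to all the predicted directions. Rotate this combination into the last position and pass it to the algorithm of Theorem 3.4. At the end, stack the buffer on that algorithm's output.

The stream $A'$ that is passed on does not depend on the algorithm's randomness, and $A'^TA'\preceq A^TA$. So (3) holds whatever the oracle predicts. The residual also vanishes on the predicted subspace. A perfect oracle therefore gives $\mathcal Err\le\sum_{i>m_L}\sigma_i^4/\|A\|_F^2$, which is the bound of Learned FD.

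## 4 Lower Bounds

Both theorems apply to every randomized one-pass algorithm that succeeds with probability at least $2/3$.

**Theorem 4.1** (Spectral Norm). *Let $1\le m\le r\le d$ and $m\le d/2$. Computing a matrix $\hat C$ of rank at most $m$ with $\|A^TA-\hat C\|\le\frac54\sigma_{m+1}^2+\frac1{4r}T_m$ requires $\Omega(md+r^2)$ bits.*

*Proof Sketch.* The stream starts with $\Theta(r)$ random unit vectors in $\mathbb R^r$. It ends with a basis of a random subspace containing one of them. The output must correlate with the shared vector, and this requires remembering $\Omega(r)$ bits about a constant fraction of the initial vectors. $\square$

Thus Theorem 3.4(a) is optimal at $\varepsilon=1/4$, up to the word size. Taking $r=d$ shows that some additive term $\zeta$ is needed for subquadratic space. We do not determine the best dependence of the $r^2$ term on $\varepsilon$.

**Theorem 4.2** (Schatten Norms). *For each fixed $p\ge2$ there is $c_p>0$ such that the following holds for $\varepsilon\le c_p/2$ and $d\ge k/\varepsilon$. Computing a rank-$k$ orthogonal projection $P$ with $\|A(I-P)\|_{S_p}\le(1+\varepsilon)\|A-[A]_k\|_{S_p}$ requires $\Omega(kd/\varepsilon)$ bits.*

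The case $p=2$ is due to Woodruff (2014).

# Appendix

## A Missing Proofs for Preliminaries

**Proof of Lemma 2.1.** We use two results of Cohen et al. (2016, Theorem 1 and Section A.1 of the arXiv version). Suppose that for some $\ell\ge2$ and every $U\in\mathbb R^{d\times2r}$ with orthonormal columns,
$$\mathbb E\,\|U^T\Pi\Pi^TU-I\|^\ell<\varepsilon_0^\ell\,\delta. \tag{5}$$
The first result is that, for every fixed $W$, with probability at least $1-\delta$,
$$\|W\Pi\Pi^TW^T-WW^T\|\le\varepsilon_0\left(\|W\|^2+\|W\|_F^2/r\right).$$
The second is that independent signs satisfy (5) with $D=O((r+\log(1/\delta))/\varepsilon_0^2)$ and $\ell=\Theta(r+\log(1/\delta))$, which we may take to be even. (If $d<2r$, pad with zero coordinates.)

Limited independence suffices. A symmetric $2r\times2r$ matrix $N$ satisfies $\|N\|^\ell\le\operatorname{tr}N^\ell\le2r\|N\|^\ell$. For the matrix in (5), this trace is a polynomial of degree $2\ell$ in the signs. Applying the second result with $\delta/(2r)$ shows that (5) also holds for $2\ell$-wise independent signs. For $\delta=0.01$, these need a seed of $O(r)$ words.

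Put $\nu=T_r/r$ and $W=(AA^T+\nu I)^{-1/2}A$, using the pseudoinverse if $\nu=0$. Then $\|W\|\le1$ and $\|W\|_F^2\le2r$. With $\varepsilon_0=\varepsilon/6$ and $X=A\Pi$, we get
$$-\tfrac\varepsilon2(AA^T+\nu I)\preceq XX^T-AA^T\preceq\tfrac\varepsilon2(AA^T+\nu I).$$
Both accuracy conditions follow, because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. $\square$

## B Analysis of Guided Frequent Directions

### B.1 Arbitrary Fingerprints

**Proof of Lemma 3.1.** Let $j$ be the number of eigenvalues of $C$ above $\gamma$. Since $w^TCw\le\gamma\|w\|^2$ on $\ker Y$, we have $j\le s$.

(i) Here $j<s$. Fix $\gamma'>\gamma$ and let $N=\gamma'I-C+Y^TY\succ0$. The eigenvectors of $C$ with eigenvalue at most $\gamma$ span a subspace of codimension $j$, on which $\|Yw\|^2\le w^TNw$. Hence $YN^{-1/2}$ is a contraction on a subspace of codimension $j\le s-1$. By the Courant–Fischer theorem, its $s$th singular value is at most $1$.

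So some unit $y\in\mathbb R^s$ has $\|N^{-1/2}Y^Ty\|\le1$. This is equivalent to $Y^Tyy^TY\preceq N$, that is, to
$$C-Y^T(I-yy^T)Y\preceq\gamma'I.$$
Let $\gamma'\downarrow\gamma$ and take a convergent subsequence of the vectors $y$.

To compute $y$, set $N=\gamma I-C+Y^TY\succeq0$. The condition $zz^T\preceq N$ holds exactly when $z\in\operatorname{range}N$ and $z^TN^+z\le1$. It therefore suffices to minimize $y^TYN^+Y^Ty$ over unit vectors with $Y^Ty\in\operatorname{range}N$, which is a symmetric eigenvalue problem.

(ii) Apply (i) repeatedly, each time rotating $y$ into the last position and deleting that row, until $\max\{k,j\}$ rows remain. Each step multiplies $Y$ by a matrix with orthonormal rows and preserves the hypothesis. If $k\ge j$, we are done.

We may thus assume $s=j>k$. Let $w_i$ be orthonormal eigenvectors of $C$, in decreasing order of eigenvalue. The $j-k$ vectors $Yw_{k+1},\dots,Yw_j$ lie in $\mathbb R^j$, so we can choose $k$ orthonormal rows for $E$ that are orthogonal to all of them. Let $F=C-Y^TE^TEY$. Then
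$$Fw_i=\lambda_i(C)\,w_i\qquad(k<i\le j).$$
On the other hand, $F\preceq\gamma I+Y^T(I-E^TE)Y$, and the last term has rank at most $j-k$. So $F$ has at most $j-k$ eigenvalues above $\gamma$. They must be exactly $\lambda_{k+1}(C),\dots,\lambda_j(C)$. $\square$

**Proof of Theorem 3.2.**

*The invariant.* We claim that $C_t-Y^TY\preceq\gamma I$ after each update. This holds at $t=0$. By (2), updating the tracker and appending $x_t$ can only decrease $C_t-Y^TY$ in the semidefinite order, and $\gamma$ never decreases. When there are $m+1$ rows, Step 1 has ensured $\lambda_{m+1}(C_t)\le\gamma$. Lemma 3.1(i) then applies, and Step 3 preserves the claim.

Also $C_t\preceq X^TX$ for all $t$, so $\gamma\le\lambda_{m+1}(X^TX)$ throughout.

*The residual of the fingerprints.* By induction, $B=SA$ and $Y=SX$ for a common matrix $S$ with orthonormal rows, which is not stored. Let $Q=I-S^TE^TES$, an orthogonal projection on $\mathbb R^n$. Then $R_k=A^TQA$, so $0\preceq R_k\preceq A^TA$. Moreover,
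$$X^TQX=(C_n-Y^TE^TEY)+(X^TX-C_n).$$
Write $i^*=\min\{k+i,m+1\}$. Lemma 3.1(ii) and the second accuracy condition give
$$\lambda_i(X^TQX)\le\max\{\lambda_{k+i}(C_n),\gamma\}+\Delta\le\lambda_{i^*}(X^TX)+\Delta\le\kappa\sigma_{i^*}^2+\eta+\Delta .$$

*The residual of the rows.* The first accuracy condition gives
$$\lambda_i(R_k)=\lambda_i(QAA^TQ)\le\kappa\lambda_i(QXX^TQ)+\eta=\kappa\lambda_i(X^TQX)+\eta .$$
Combining the last two displays proves the bound.

*Space.* Rotations of $B$ can be done in place by Householder reflections. All other computations take place in the span of the rows of $Y$ and of the tracker's factor, and use $O(mD+s_{\rm tr})$ words. $\square$

### B.2 Random Fingerprints

**Proof of Theorem 3.4.** Apply Lemma 2.1 with parameter $\varepsilon/6$, and set $x_t=\Pi^Ta_t$. If this would give $D\ge d$, use $x_t=a_t$ instead. With probability at least $0.99$, the fingerprints are $(\kappa,\eta)$-accurate with
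$$\kappa^2\le1+\varepsilon,\qquad(\kappa+1)\eta\le\varepsilon T_r/(2r).$$

(a) Since $\mathbb E\|(A-[A]_r)\Pi\|_F^2=T_r$, Markov's inequality gives $\|X-[X]_r\|_F^2\le100T_r$ with probability at least $0.99$. Use FD as the tracker, with $\ell=r+\lceil400r/\varepsilon\rceil$. Proposition 2.2 gives $\kappa\Delta\le\varepsilon T_r/(2r)$. The tracker takes $O(\ell D)=O(r^2/\varepsilon^3)$ words.

(b) Use the tracker of Lemma 3.3, with randomness independent of $\Pi$. Conditioned on $\Pi$, its input is a fixed stream, and accuracy gives $\lambda_{q+1}(X^TX)\le\kappa\sigma_{q+1}^2+\eta$.

In both cases Theorem 3.2 completes the proof. $\square$

**Proof of Corollary 3.5.** By (1) and (3), it suffices to achieve $\varepsilon=o(1)$ and $\zeta=o(\sigma_{m+1}^2)$ with $o(md)$ additional words.

Let $a=\min\{\alpha,1/2\}$ and $\rho=d/(m+1)$. For $i>m$ we have $\sigma_i^2\le\sigma_{m+1}^2((m+1)/i)^a$. Summing gives $T_m\le2d\rho^{-a}\sigma_{m+1}^2$. Apply Theorem 3.4(b) with
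$$q=\lceil(m+1)\rho^{a/4}\rceil,\qquad r=\lceil d\rho^{-a/2}\rceil,\qquad\varepsilon=1/\log(nd).$$
Then
$$\sigma_{q+1}^2\le\rho^{-a^2/4}\sigma_{m+1}^2,\qquad T_r/r\le2\rho^{-a/2}\sigma_{m+1}^2,\qquad qr=O(md\rho^{-a/4}).$$
For large enough $c(\alpha)$, these powers of $\rho$ outweigh all the logarithmic factors.

For $\alpha=1$ we have $T_m\le(m+1)\ln(d/m)\,\sigma_{m+1}^2$. Theorem 3.4(a) with $r=\lceil(m+1)\ln(ed/m)\rceil$ gives $\zeta\le\varepsilon\sigma_{m+1}^2$. It uses $O(m^2\ln^2(ed/m)/\varepsilon^3)$ additional words. This is $o(md)$ if $m=o(d)$ and $\varepsilon\to0$ slowly enough. $\square$

**Proof of Corollary 3.6.** Write $\mathrm{OPT}=\|A-[A]_k\|_{S_p}$. Let $P$ project onto a $k$-dimensional space containing the rows of $B_k$. With $Q$ as in the proof of Theorem 3.2, we have $A(I-P)=QA(I-P)$. So the $i$th singular value of $A(I-P)$ is at most $\sqrt{\lambda_i(R_k)}$. By (3), (4) and the triangle inequality,
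$$\|A(I-P)\|_{S_p}\le\sqrt{1+\varepsilon}\,\left(\mathrm{OPT}^p+k\sigma_{m+1}^p\right)^{1/p}+m^{1/p}\sqrt\zeta .$$
Since $(m+1-k)\sigma_{m+1}^p\le\mathrm{OPT}^p$, the first term is at most $\sqrt{1+\varepsilon}\,(1+p\varepsilon)^{1/p}\,\mathrm{OPT}\le(1+2\varepsilon)\mathrm{OPT}$.

For the second term, use Theorem 3.4(b) with
$$q=\lceil2m(c\log(nd)/\varepsilon)^p\rceil,\qquad r=\lceil q^{2/p}d^{1-2/p}\rceil,$$
where $c$ is a large constant. We may assume $q\le d$, since otherwise the stated space suffices to store $A^TA$. As $q+1-k\ge q/2$, we have $\sigma_{q+1}^2\le(2/q)^{2/p}\mathrm{OPT}^2$. Hölder's inequality gives $T_r\le d^{1-2/p}\mathrm{OPT}^2$, so $T_r/r\le q^{-2/p}\mathrm{OPT}^2$. Therefore
$$m^{1/p}\sqrt\zeta=O(\log(nd))\,(2m/q)^{1/p}\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.$$
Substituting $q$ and $r$ into Theorem 3.4(b) gives the space bound. $\square$

## C Analysis of the Spectral Tracker

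The tracker monitors a power of the triangular part of the Gram matrix of its discarded rows. Unlike a power of the full Gram matrix, this can be applied to a vector in one pass.

### C.1 Two Matrix Inequalities

Let $Z\in\mathbb R^{N\times D}$ have rows $z_1,\dots,z_N$. Let $L$ be the lower triangular matrix with $L+L^T=ZZ^T$. For an integer $h\ge2$, put $\Phi=L^hZ$. Row $t$ of $\Phi$ depends only on $z_1,\dots,z_t$.

**Lemma C.1.** *If $\|\Phi\|\le\beta^h$ with $\beta\ge1$, then $\|Z\|^2\le22h\beta$.*

*Proof.* This is the classical argument for Landau–Kolmogorov inequalities. Let $Zv=\sigma u$, where $u,v$ are unit vectors and $\sigma=\|Z\|$. We may assume $\sigma\ge1$, so that $\|L^hu\|\le\beta^h$.

Since $L+L^T\succeq0$, we have $\|e^{-sL}\|\le1$ for $s\ge0$. Hence $f(s)=u^Te^{-sL}u$ satisfies $|f|\le1$ and $|f^{(h)}|\le\beta^h$ on $[0,\infty)$. Also $f'(0)=-\sigma^2/2$.

On $[0,s_0]$ with $s_0=h/(e\beta)$, the Taylor polynomial of $f$ of degree $h-1$ is bounded in absolute value by $1+(s_0\beta)^h/h!\le2$. Markov's inequality for polynomials bounds its derivative by $4h^2/s_0=4eh\beta$. Thus $\sigma^2\le8eh\beta\le22h\beta$. $\square$

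**Lemma C.2.** *Suppose $\sigma_{q+1}(Z)\le1$, $\|Z\|^2\le\Lambda$ and $h\ge\log_2N+3$. Then $\Phi$ has at most $hq\Lambda^2$ singular values above $h^h\sqrt\Lambda$.*

*Proof.* Let $\mathcal T$ keep the strictly lower triangle of a matrix and half of its diagonal. We recall the standard bound
$$\|\mathcal T(G)\|\le(\lceil\log_2N\rceil+\tfrac12)\|G\|.$$
To see it, bisect the index set repeatedly. This splits the strictly lower triangle into $\lceil\log_2N\rceil$ levels. Each level consists of submatrices of $G$ with disjoint rows and disjoint columns, so it has norm at most $\|G\|$.

Write $ZZ^T=G_1+G_2$, where $G_1$ carries the top $q$ eigenvalues and $\|G_2\|\le1$. Since $\|\mathcal T(G_1)\|_F^2\le q\Lambda^2$, the matrix $\mathcal T(G_1)$ has at most $q\Lambda^2$ singular values above $1$. Hence $L=L_1+L_2$ with $\operatorname{rank}L_1\le q\Lambda^2$ and $\|L_2\|\le h$.

Finally, $L^h-L_2^h=\sum_{j<h}L^jL_1L_2^{h-1-j}$ has rank at most $hq\Lambda^2$, and $\|L_2^hZ\|\le h^h\sqrt\Lambda$. $\square$

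### C.2 The Tracker

If $q\ge D$, we store $X^TX$ exactly. Otherwise set
$$h=\lceil c\log(2nD)\rceil,\qquad\Lambda=88h^2,\qquad J=2hq\Lambda^2,\qquad K=(2h)^h .$$
For a large enough absolute constant $c$,
$$h\ge\log_2(n+J)+3\qquad\text{and}\qquad2^{h/2}\ge200\,J^{3/2}\sqrt{\Lambda D}. \tag{6}$$

**Probes.** A *probe* with seed $g\in\mathbb R^D$ computes $\Phi g$ entry by entry as the rows of $Z$ arrive. It stores $g$ and vectors $w_0,\dots,w_{h-1}$, initially zero. On receiving a row $z$, it computes
$$\xi_0=\langle z,g\rangle,\qquad\xi_{j+1}=\langle z,w_j\rangle+\tfrac12\|z\|^2\xi_j\quad(0\le j<h).$$
It then outputs $\xi_h$ and adds $\xi_jz$ to each $w_j$. By induction, $\xi_j$ is the current entry of $L^jZg$. If $z$ is orthogonal to all $h+1$ stored vectors, the probe outputs zero and does not change.

**Buffer and phases.** The tracker appends each $x_t$ to a buffer of rows. The matrix $C_t$ is the covariance of the buffer once $x_t$ has been processed.

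Until the stream reaches rank $q+1$, the tracker only rotates the buffer and deletes zero rows. At that moment it sets $\tau$ to the current $(q+1)$st eigenvalue, which is positive, and starts the first *phase*.

A phase draws $J$ probes with independent, uniformly random unit seeds $g_1,\dots,g_J$. It consists of up to $J$ *epochs*. During epoch $i$, let $U$ be the span of the vectors stored by probes $1,\dots,i-1$. Whenever the buffer has more than $J(h+1)$ rows, the tracker does the following.

1. Rotate the buffer so that its last row $z$ is orthogonal to $U$. This is possible because $\dim U\le J(h+1)$. Use a fixed rule that depends only on the buffer and $U$.
2. Find the least $\theta\in[0,1]$ such that feeding $\theta z/\sqrt\tau$ to probe $i$ would bring the Euclidean norm of its outputs *during this epoch* to $K$. If there is none, let $\theta=1$.
3. Feed $\theta z/\sqrt\tau$ to all $J$ probes. Replace $z$ by $\sqrt{1-\theta^2}\,z$, deleting the row if $\theta=1$.
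4. If the norm reached $K$, end the epoch. After epoch $J$, double $\tau$ and start a new phase, with new probes and the same buffer.

Rotations preserve the buffer's covariance, and Step 3 subtracts $\theta^2zz^T$ from it. So (2) holds. The space is $O(JhD)=O(qDh^6)$.

### C.3 Proof of Lemma 3.3

If no phase starts, the error is zero. Otherwise fix a phase, and condition on everything that precedes it. Let $Z$ consist of the rows fed to its probes. The phase contributes $\tau Z^TZ$ to $X^TX-C_n$, and in particular $\tau Z^TZ\preceq X^TX$. Each execution of Steps 1–4 deletes a row or ends an epoch, so $N\le n+J$. Let $\Phi_i$ be the block of rows of $\Phi$ created in epoch $i$.

*Step 1: a phase discards little.* We claim that for every $M>1$,
$$\Pr\left[\|\Phi_i\|>MK\right]\le\sqrt D/M. \tag{7}$$
Condition on $g_1,\dots,g_{i-1}$. This fixes the execution up to the start of epoch $i$. It also fixes the rows that epoch $i$ would produce if it never ended.

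Parametrize that hypothetical execution by a real number $s$, whose integer part counts the completed rows and whose fractional part is $\theta$. The resulting block $\Phi_i(s)$ does not depend on $g_i$. Padded with zero rows, it is continuous in $s$, because each new row starts at zero. The actual epoch stops at the first $s$ with $\|\Phi_i(s)g_i\|=K$, or at the end of the stream.

Let $s^*$ be the first $s$ with $\|\Phi_i(s)\|=MK$. If there is none, (7) is trivial. Otherwise let $v$ be a top right singular vector of $\Phi_i(s^*)$. A uniformly random unit vector satisfies $\Pr[|\langle g_i,v\rangle|\le1/M]\le\sqrt D/M$. Outside this event, $\|\Phi_i(s^*)g_i\|>K$, so the epoch stops before $s^*$. This proves (7).

Take $M=2^{h/2+j}$ for an integer $j\ge0$. By (6), (7) and a union bound over the epochs, with probability at least $1-2^{-j}/200$,
$$\|\Phi\|\le\sqrt J\,2^{h/2+j}K\le2^j(4h)^h. \tag{8}$$
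On this event, Lemma C.1 gives $\|Z\|^2\le2^{j/h}\Lambda$.

*Step 2: a phase with a large enough threshold does not finish.* Let $\tau^*=\lambda_{q+1}(X^TX)$. Suppose that $\tau\ge\tau^*$, that (8) holds with $j=0$, and that all $J$ epochs end. Put $\Gamma=[g_1\cdots g_J]$.

Column $i$ of $\Phi\Gamma$ has norm $K$ on the rows of epoch $i$. It vanishes on all later epochs, since later rows are orthogonal to the vectors stored by probe $i$. Each column is therefore at distance at least $K$ from the span of the preceding ones. It follows that the product of the $J$ singular values of $\Phi\Gamma$ is at least $K^J$.

On the other hand, $\|\Gamma\|\le\sqrt J$, so by (8) all these singular values are at most $J2^{h/2}K$. Since $\sigma_{q+1}(Z)\le1$ and $\|Z\|^2\le\Lambda$, Lemma C.2 shows that at least $J/2$ of them are at most $h^h\sqrt{J\Lambda}$. Hence
$$K^2\le J2^{h/2}K\cdot h^h\sqrt{J\Lambda}.$$
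This says that $2^{h/2}\le J^{3/2}\sqrt\Lambda$, which contradicts (6).

*Step 3: summing over phases.* The initial threshold is deterministic and at most $\tau^*$. So its sequence of doublings contains a value $\bar\tau\in[\tau^*,2\tau^*)$. Apply (8) with index $j$ to the phase with threshold $2^{-j}\bar\tau$, if that phase starts. All these events hold together with probability at least $0.99$. By Step 2, the threshold then never exceeds $\bar\tau$. Therefore
$$\|X^TX-C_n\|\le\sum_{j\ge0}2^{-j}\bar\tau\cdot2^{j/h}\Lambda=O(h^2\tau^*).\qquad\square$$

## D Proofs of the Lower Bounds

In both proofs the stream has two parts. We fix the algorithm's coins by averaging, and let $\mu\in\{0,1\}^s$ be its state after the first part. The arguments have enough slack for the entries to be rounded to $O(\log d)$ bits.

We use concentration of measure in the following form (Vershynin, 2018, Chapter 5). A $1$-Lipschitz function of a uniformly random unit vector in $\mathbb R^N$ exceeds its mean by $t$ with probability at most $2e^{-\Omega(Nt^2)}$. The same holds, in the Frobenius metric, for a uniformly random orthonormal frame of fewer than $N$ vectors.

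**Proof of Theorem 4.1.** If $A=[I_m\mid G]$ with $G\in\{0,1\}^{m\times(d-m)}$, then the output must equal $A^TA$, which determines $G$. This gives $\Omega(md)$ bits.

Let $b=\lfloor c_0r\rfloor$ for a small constant $c_0$. If $r=O(1)$ or $m>b/100$, then $md=\Omega(r^2)$ and we are done. Assume otherwise.

*The instance.* The first part consists of independent, uniformly random unit vectors $u_1,\dots,u_b\in\mathbb R^r$. Choose $i$ uniformly and put $v=u_i$. Let $W$ be a uniformly random $b$-dimensional subspace containing $v$. The second part is an orthonormal basis of $W$, chosen as a function of $W$ alone. Then
$$A^TA=2vv^T+\sum_{j\ne i}u_ju_j^T+P_{W\cap v^\perp},$$
where the last term is an orthogonal projection.

The vectors $u_j$ with $j\ne i$ are independent of $W\cap v^\perp$. Consider their Gram matrix together with an orthonormal basis of $W\cap v^\perp$. By standard bounds for Gaussian matrices (Vershynin, 2018, Chapter 4), it is within $O(\sqrt{c_0})$ of the identity with probability at least $0.99$. In that case $\sigma_2^2\le1.1$. Since $T_m\le2b$, the permitted error is then at most $3/2$.

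*A correct output correlates with $v$.* Let $P$ project onto the row space of $\hat C$, and let $w=(I-P)v$. Then $\hat Cw=0$, so
$$\tfrac32\|w\|^2\ge w^TA^TAw\ge2\langle v,w\rangle^2=2\|w\|^4 .$$
Thus $\|Pv\|\ge1/2$ with probability at least $0.65$. Note that $P=P(\mu,W)$ depends only on $\mu$ and $W$.

*Counting.* For each state $\mu$, define a subset of the unit sphere by
$$\mathcal S_\mu=\left\{v:\ \Pr_{W\ni v}\left[\|P(\mu,W)v\|\ge\tfrac12\right]\ge\tfrac14\right\}.$$
Fix $\mu$, and draw $v$ uniformly and then $W\ni v$. Given $W$, the vector $v$ is uniform on the sphere of $W$, so $\mathbb E\|Pv\|\le\sqrt{m/b}\le0.1$. By concentration and Markov's inequality, $\mathcal S_\mu$ has measure $e^{-\Omega(b)}$. For fixed $\mu$, the probability that at least $b/4$ of the $u_j$ lie in $\mathcal S_\mu$ is therefore at most $2^be^{-\Omega(b^2)}$.

For the actual state, the success probability $0.65$ implies $\Pr[u_i\in\mathcal S_\mu]\ge1/2$. So at least $b/4$ of the $u_j$ lie in $\mathcal S_\mu$ with probability at least $1/3$. A union bound over states gives $2^{s+b}e^{-\Omega(b^2)}\ge1/3$, and hence $s=\Omega(r^2)$. $\square$

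**Proof of Theorem 4.2.** Let $b=k\lfloor c_p/\varepsilon\rfloor\ge2k$. For small $c_p$ we have $d-b\ge\max\{d/2,64k\}$.

*The instance.* Let $u_1,\dots,u_b$ be a uniformly random orthonormal frame in the last $d-b$ coordinates. The first part has rows $(e_i+u_i)/\sqrt2$ for $i\in[b]$. Partition $[b]$ into groups of size $k$. The second part has rows $e_i$ for $i$ in a uniformly random group $I$.

The nonzero eigenvalues of $A^TA$ are $1\pm1/\sqrt2$, each with multiplicity $k$, and $1$, with multiplicity $b-k$. In particular, $\|A-[A]_k\|_{S_p}^p\le b$. The projection $P^*$ onto the top $k$ eigenvectors satisfies $\|P^*u_i\|=\sin(\pi/8)$ for $i\in I$.

*A correct output correlates with the group.* Let $\nu_i=\lambda_i(A(I-P)A^T)$. Interlacing gives $\sigma_{k+i}^2\le\nu_i\le\sigma_i^2$. So at most $3k$ of the differences $\nu_i-\sigma_{k+i}^2$ are nonzero. Let $\delta$ be their sum. Since $p/2\ge1$, a correct output satisfies
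$$3k\left(\frac{\delta}{3k}\right)^{p/2}\le\sum_i(\nu_i-\sigma_{k+i}^2)^{p/2}\le\sum_i\left(\nu_i^{p/2}-\sigma_{k+i}^p\right)\le2^p\varepsilon b\le2^pc_pk .$$
For small $c_p$, this gives $\delta\le10^{-4}k$. As $A^TA\preceq I_d+P^*/\sqrt2$,
$$\delta=\sum_{i\le k}\sigma_i^2-\operatorname{tr}(PA^TA)\ge\frac{k-\operatorname{tr}(PP^*)}{\sqrt2}=\frac{\|P-P^*\|_F^2}{2\sqrt2}.$$
Thus $\|P-P^*\|_F\le0.02\sqrt k$. By the triangle inequality,
$$\sum_{i\in I}\|Pu_i\|^2\ge(\sin(\pi/8)-0.02)^2k\ge k/8.$$

*Counting.* A state $\mu$ determines an output $P_{\mu,I}$ for every group $I$. Define
$$F_\mu=\Big(\sum_I\sum_{i\in I}\|P_{\mu,I}u_i\|^2\Big)^{1/2}.$$
With probability at least $1/3$, the actual state gives correct outputs for at least half the groups, and then $F_\mu\ge\sqrt b/4$.

For fixed $\mu$, the function $F_\mu$ is $1$-Lipschitz in the frame, and $\mathbb EF_\mu^2\le bk/(d-b)\le b/64$. Concentration gives $\Pr[F_\mu\ge\sqrt b/4]\le2e^{-\Omega(bd)}$. A union bound over the $2^s$ states yields $s=\Omega(bd)=\Omega(kd/\varepsilon)$. $\square$
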